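# Spatial Regression with Covariate Measurement Error and Spatial Confounding: Minimax Rates without Validation Data

Claude

*Autonomous unpublished manuscript*

SUMMARY. Exposures in spatial epidemiology are often measured with error, and the outcome may also depend on an unmeasured spatial term. Validation data are rare, so it has been proposed that smoothness of the exposure surface should replace them. We determine, up to constants, how accurately the slope of the exposure–response curve can then be estimated. Locations are sampled independently from a known density in at most four dimensions. The exposure has known noninteger Hölder smoothness $\alpha$ and satisfies a matching roughness condition, and the confounder has known smoothness $\gamma>\alpha$. The curve is a polynomial or a sufficiently smooth nonparametric function. Errors are centered and independent between sites, with an unknown joint law that may vary with location. For a linear effect in $d$ dimensions, the minimax rate is $n^{-(\gamma-\alpha)/\max(2\gamma,\ \gamma+\alpha+d/2)}$. For a nonlinear effect there are four regimes. In one of them, the costs of not knowing the surface and not knowing the error law multiply, and the rate is set by triples of nearby sites. An explicit instrumental variable estimator attains each of these rates.

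KEY WORDS: Errors in variables; Exposure–response curve; Geoadditive models; Instrumental variables; Minimax lower bound; Spatial confounding.

## 1. Introduction

Two difficulties arise together when a health outcome is regressed on a geographically indexed exposure. Unmeasured factors that vary over space confound the association, and the usual remedy is to rely on exposure variation at fine scales (Paciorek, 2010). The exposure is also measured with error, and the usual remedy is to smooth fine-scale variation away. Each remedy discards the variation on which the other depends.

Huque et al. (2016) treated both terms without validation data. They assumed that the true covariate is a smooth surface, represented it and the spatial term by splines, and gave the covariate more knots. Their theory establishes asymptotic normality for a linear effect when both surfaces lie exactly in finite spline spaces. It leaves open how much smoothness can achieve when the surfaces are nonparametric, and what happens when the effect is nonlinear.

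Later work has addressed parts of this question. Dupont et al. (2022) and Gilbert et al. (2025) proved consistency under spatial confounding when the true exposure has nonspatial variation. Datta and Stein (2025) characterized consistent estimability of a linear slope between Gaussian random fields, and showed that consistency survives measurement error if the data are averaged locally before differencing. Huang (2026) derived minimax rates for a linear effect in a spectral model with known spectra.

For nonlinear effects, normal measurement error leads to logarithmic rates when there is no spatial information (Fan and Truong, 1993). Schennach and Starck (2025) used neighbors as repeated measurements to identify nonlinear models for stationary fields. Mammen et al. (2012) and Wu et al. (2026) studied nonparametric regression on an estimated covariate. In these works the target is a regression on the covariate, not an effect that must be separated from an arbitrary smooth confounder.

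In this article, we allow a nonparametric exposure surface, a nonparametric confounder, a nonlinear effect and an unknown error law at the same time. We find the exact minimax rate for the slope of the effect at a given exposure level. The result assumes a known sampling density in dimension $d\le4$, known smoothness indices, a sufficiently smooth curve, and an exposure that is rougher than the confounder. For a linear effect, noisy measurements give the same rate as the complete exposure map if and only if the smoothness gap is at least $d/2$. Curvature can make the problem polynomially harder, even for a quadratic effect. To our knowledge these rates are new, as are the constructions that establish the regime governed by triples of sites.

Several of our tools are borrowed. The estimator uses split-sample instruments (Angrist and Krueger, 1995). Estimating different powers of a function at different resolutions goes back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). The lower bounds compare mixtures in the manner of Birgé and Massart (1995) and Robins et al. (2009), localized as in Kennedy et al. (2024).

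Section 2 gives the model, the estimator and the theorems. Section 3 illustrates the rates in the plane, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model

We observe $(S_i,W_i,Y_i)$, $i=1,\dots,n$, where

$$Y_i=f\{X(S_i)\}+G(S_i)+\epsilon_i,\qquad W_i=X(S_i)+U_i. \tag{1}$$

The functions $f$, $X$ and $G$ are unknown and nonrandom, and $G$ may be related to $X$ in any way that the assumptions below permit. The curve $f$ is determined at most up to a constant. Our target is its slope $\beta_1=f'(0)$ at a reference exposure, coded as zero.

Let $\|\cdot\|_a$ be the usual Hölder norm of order $a$. It bounds the derivatives up to order $\lceil a\rceil-1$ and the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the highest ones. Write $\bar\alpha=\min(\alpha,1)$, and let $L$ be a constant.

ASSUMPTION 1. The observations are independent and identically distributed. The location $S_i$ has a known density $p$ on $[0,1]^d$, with $d\le4$ and $L^{-1}\le p\le L$. Given $S_i$, both errors have mean zero, $E\{\exp(|U_i|/L)\mid S_i\}\le2$, and $E(\epsilon_i^2\mid S_i)\le L$.

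ASSUMPTION 2. We have $|X|\le1$, $\|X\|_\alpha\le L$ and $\|G\|_\gamma\le L$, where $0<\alpha<\gamma$ and $\alpha$ is not an integer. One of the following holds.

- *Polynomial model.* The function $f$ is a polynomial of degree at most $k$ with coefficients bounded by $L$. We put $\lambda=0$.
- *Nonparametric model.* We have $\|f\|_r\le L$ on $[-1,1]$, where $r\ge2\gamma/\bar\alpha$. We put $k=\lceil r\rceil-1\ge2$ and $\lambda=(\gamma-\alpha)/(r-1)$.

The two errors at a site may be correlated, and their law may change arbitrarily with location. The polynomial model with $k=1$ has the mean structure used by Huque et al. (2016).

### 2.1. *Identifiability*

If $X$ is as smooth as $G$, a small multiple of $X$ can be moved from one term of (1) to the other. We therefore require $X$ to be no smoother than $\alpha$.

For a dyadic cube $Q$, let $x_Q$ be the value of $X$ at its center. Let $e_Q^2=\min_\pi\int_Q(X-\pi)^2$, where the minimum is over polynomials of degree at most $k\lceil\gamma\rceil$. Put $v(x)=(1,x,\dots,x^{k-1})^{\mathrm T}$ and $\tau=(\log n/n)^{\alpha/(2\alpha+d)}$.

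ASSUMPTION 3. Let $b=1$ in the polynomial model, and let $b$ range over $[\tau,1/L]$ in the nonparametric model. The set $\{|X|\le b\}$ has volume at most $Lb$. For every dyadic $h$ with $h^{\bar\alpha}\le b/L$,

$$\sum_{Q\text{ of side }h,\ |x_Q|\le b}e_Q^2\,v(x_Q/b)\,v(x_Q/b)^{\mathrm T}\ \succeq\ L^{-1}b\,h^{2\alpha}I. \tag{2}$$

For a linear effect, (2) says only that $\sum_Qe_Q^2\ge h^{2\alpha}/L$. This is a self-similarity condition of the kind used by Giné and Nickl (2010), and it is a nonparametric counterpart of giving the covariate more knots. For a nonlinear effect, the roughness must also be spread over several exposure levels. The nonparametric class depends on $n$ through $\tau$: it makes no demand on exposure windows narrower than the accuracy with which $X$ can be mapped.

### 2.2. *Parameter Estimation*

Define

$$A_0=2\gamma+\lambda,\qquad A_1=d+2\alpha,\qquad A_2=\frac d\alpha\min\Big(\gamma-\alpha,\frac\gamma2\Big),$$

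$$N_1=\max\Big\{A_0,\frac{A_0+A_1}2\Big\},\qquad N_2=\max\Big\{A_0,\frac{A_0+A_1}2,\frac{A_0+A_2}2,\frac{A_0+A_1+A_2}3\Big\}. \tag{3}$$

Put $N=N_1$ if $k=1$ and $N=N_2$ otherwise. Choose a dyadic spatial scale $H\asymp n^{-1/N}$ and a dyadic exposure bandwidth $b\asymp H^\lambda$, with $b=1$ in the polynomial model. Let $\kappa=1$ if $k=1$, and $\kappa=\max\{1,(nH^{A_2})^{-1}\}$ otherwise.

Split the sample into $k+2$ parts of size $n'\asymp n$. Each part gives signed measures

$$\widehat X=\frac1{n'}\sum_i\frac{W_i}{p(S_i)}\delta_{S_i},\qquad \widehat Y=\frac1{n'}\sum_i\frac{Y_i}{p(S_i)}\delta_{S_i},$$

where $\delta_{S_i}$ is a point mass. Their means have densities $X$ and $m=f(X)+G$. A subscript $h$ denotes the step function obtained by averaging over dyadic cubes of side $h$.

*Step 1: exposure weights.* From the first part, compute a local polynomial estimate $\widetilde X$ with $\sup|\widetilde X-X|=O_p(\tau)$ (Stone, 1982). Let $K\ge0$ be Lipschitz, equal to one on $[-1,1]$ and zero outside $[-2,2]$. On each cube $Q$ of side $H$, put $\phi_j=K(\tilde x_Q/b)(\tilde x_Q/b)^{j-1}$ for $j=1,\dots,k$, where $\tilde x_Q$ is the value of $\widetilde X$ at the center.

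*Step 2: instruments.* Divide each cube of side $H$ into $2^{Dd}$ equal subcubes, where $D$ is a large constant. Consider the functions that are constant on the subcubes and, on every cube of side $H$, orthogonal to all polynomials of degree at most $k\lceil\gamma\rceil$. Let $\Pi$ be the orthogonal projection onto these functions. From the second part, compute $Z_j=\phi_j\Pi\widehat X$.

*Step 3: powers of the exposure.* Choose dyadic scales $h_*\asymp n^{-1/d}$ and $h_i\asymp h_*\kappa^{-1/\{d(i-1)\}}$, with $h_i\le h_*$, for $i=2,\dots,k$. Write $X_*=X_{h_*}$, and approximate $X^l$ by

$$q_l=X_*^l+lX_*^{l-1}(X-X_*)+\sum_{i=2}^l\binom liX_*^{l-i}\Big\{(X_{h_i}-X_*)^i+i(X_{h_i}-X_*)^{i-1}(X-X_{h_i})\Big\}. \tag{4}$$

Expand (4) into monomials. Each has $l$ factors, of which at most one is $X$ itself. Replace the factors by the corresponding $\widehat X$, $\widehat X_{h_i}$ or $\widehat X_{h_*}$, computed from distinct parts among the last $k$. Call the resulting signed measure $\nu_l$.

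*Step 4: estimating equations.* With $\widehat Y$ computed from the last part, solve the linear system

$$\int Z_j\,d\widehat Y=\sum_{l=1}^k\widehat\beta_l\int Z_j\,d\nu_l,\qquad j=1,\dots,k. \tag{5}$$

The estimator is $\widehat\beta_1$, taken to be zero if the system is singular.

### 2.3. *Asymptotic Theory*

The minimax error $\mathcal E_n$ is the infimum of all $t$ for which some estimator $\widetilde\beta$ satisfies $\Pr(|\widetilde\beta-\beta_1|>t)\le1/4$ throughout the model.

THEOREM 1. *Suppose that Assumptions 1–3 hold, with $L$ sufficiently large in terms of $d$, $\alpha$, $\gamma$ and $k$ or $r$.*

*(a) For a linear effect, that is, in the polynomial model with $k=1$, $\mathcal E_n\asymp n^{-(\gamma-\alpha)/N_1}$.*

*(b) In the polynomial model with $k\ge2$, and in the nonparametric model, $\mathcal E_n\asymp n^{-(\gamma-\alpha)/N_2}$.*

*In each case the solution of (5) satisfies $\widehat\beta_1-\beta_1=O_p(\mathcal E_n)$ uniformly over the model.*

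The next result identifies $A_1$ with ignorance of the exposure surface, and $A_2$ with ignorance of the error law.

THEOREM 2. *Make the assumptions of Theorem 1.*

*(a) Even if the whole surface $X$ is known, the minimax error is at least of order $n^{-(\gamma-\alpha)/A_0}$. In the polynomial model this order is then attained.*

*(b) If $U_i$ is independent of $S_i$ and has a known law, the minimax error is at most of order $n^{-(\gamma-\alpha)/N_1}$. When $A_0+A_1\ge2d$, this order cannot be improved even if $U_i$ and $\epsilon_i$ are known to be standard normal, independent of each other and of $S_i$.*

COROLLARY 1. *Make the assumptions of Theorem 1. For a linear effect, the rate available with a known exposure surface is attainable if and only if $\gamma\ge\alpha+d/2$. In the polynomial model with $k\ge2$, it is attainable if and only if, in addition, $\alpha\ge d/4$. In both the polynomial and the nonparametric model, if $\alpha\ge d/4$ then the rate is the same for unknown errors as for independent standard normal errors.*

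## 3. Illustration

Table 1 gives one example of each regime in (3).

**Table 1.** *Exponents $e$ in the minimax rate $n^{-e}$ for the polynomial model with $d=2$.*

| $\alpha$ | $\gamma$ | $X$ known | Linear effect | Quadratic effect | Value of $N_2$ |
|---|---|---|---|---|---|
| 1/2 | 2 | 3/8 | 3/8 | 3/8 | $A_0$ |
| 1/2 | 1 | 1/4 | 1/5 | 1/5 | $(A_0+A_1)/2$ |
| 1/4 | 3/2 | 5/12 | 5/12 | 5/18 | $(A_0+A_2)/2$ |
| 1/4 | 3/4 | 1/3 | 1/4 | 3/14 | $(A_0+A_1+A_2)/3$ |

The proof in Appendix A.2 explains the pattern. Contrasts at scale $H$ leave a confounding bias of order $H^{\gamma-\alpha}$. The variance, divided by the square of this bias, is bounded by a multiple of

$$\frac1{nH^{A_0}}\times\max\Big(1,\frac1{nH^{A_1}}\Big)\times\max\Big(1,\frac1{nH^{A_2}}\Big). \tag{6}$$

The second factor exceeds one when the contrasts must be taken at a scale too fine for the exposure to be mapped. The third, which is absent for a linear effect, exceeds one when correcting for curvature needs sites that are closer together than typical neighbors. When both exceed one, the information comes from triples: one site supplies the outcome and a measurement, a second serves as its replicate, and a third serves as the instrument. The lower bounds show that no method avoids this product.

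## 4. Discussion

Under Assumptions 1–3, Theorem 1 quantifies the proposal of Huque et al. (2016). Spatial smoothness gives polynomial rates without validation data and without knowledge of the error law, even for a nonparametric effect. Any positive smoothness gap suffices for this. A gap of $d/2$ is needed before noisy measurements give the same rate for a linear effect as the true map. For rough exposures, guidance derived for linear effects can be too optimistic, as the last two rows of Table 1 show.

The results have limits. The estimator uses the sampling density and the smoothness indices, and we have not studied adaptation, confidence intervals or finite-sample performance. Curves with $r<2\gamma/\bar\alpha$ are not covered. Nor are Matérn sample paths as such, since their modulus of continuity carries a logarithmic factor.

The lower bounds that involve $A_2$ use errors that are correlated within a site and whose law varies with location. So does the bound that involves only $A_0$ and $A_1$ when $A_0+A_1<2d$. These cases matter only if $\alpha<d/4$. In that range we have not determined the rate in general for independent normal errors of unknown constant variance.

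## Appendix

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the member of the model. The letter $C$ denotes such a constant.

### A.1. *Estimating Powers of the Exposure*

Let $\ell$ be dyadic with $\ell^d\asymp H^{A_2}$. Then

$$\ell^\alpha\asymp\max(H^{\gamma-\alpha},H^{\gamma/2}),\qquad \ell^\alpha\min(\ell,H)^\alpha\asymp H^\gamma. \tag{7}$$

On each cube of side $H$, the operator $\Pi$ is a rescaled copy of one finite-rank projection, so it is bounded in the supremum norm.

Say that a random signed measure $\nu$ has *variance factor* $\Lambda\ge1$ if its mean has a bounded density and $\operatorname{var}(\int g\,d\nu)\lesssim(\Lambda/n)\int g^2$ for all fixed bounded $g$. The measures $\widehat X$ and $\widehat Y$ have factor one. So does $\widehat X_h\,ds$, because $\int g\widehat X_h=\int g_h\,d\widehat X$.

LEMMA 1. *The measure $\nu_l$ has mean density $q_l$ and variance factor $\kappa$, and $\sup|\Pi(q_l-X^l)|\lesssim H^\gamma$.*

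*Proof.* Since $q_1=X$, assume $l\ge2$. The mean follows from independence of the parts.

Suppose that $\nu$ has factor $\Lambda$ and mean density $q$, and that $\widehat X_h$ is independent of it. Conditioning on $\widehat X_h$ gives

$$\operatorname{var}\Big(\int g\widehat X_h\,d\nu\Big)\lesssim\frac\Lambda n\int g^2E\widehat X_h^2+\operatorname{var}\Big(\int gq\widehat X_h\Big)\lesssim\frac\Lambda n\max\Big(1,\frac1{nh^d}\Big)\int g^2 .$$

Build each monomial starting from its finest factor. In the $i$th term of (4), at most $i-1$ further factors have scale $h_i$, and the rest have scale $h_*$. The variance factor is therefore of order at most $(nh_i^d)^{-(i-1)}\asymp\kappa$.

For the bias, put $y=X-X_*$ and $y_i=X_{h_i}-X_*$. Then

$$X^l-q_l=\sum_{i=2}^l\binom liX_*^{l-i}\Delta_i,\qquad \Delta_i=y^i-y_i^i-iy_i^{i-1}(y-y_i).$$

If $\alpha>1$, then $|\Delta_i|\lesssim h_*^2\lesssim n^{-1/2}\lesssim H^\gamma$, because $d\le4$ and $N\ge2\gamma$.

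If $\alpha<1$, then $|\Delta_i|\lesssim h_*^{\alpha(i-2)}h_i^{2\alpha}$. When $h_i\ge H$, both $X_*$ and $y_i$ are constant on cubes of side $H$. On such a cube $\Delta_i$ oscillates by $O(h_*^{\alpha(i-2)}h_i^\alpha H^\alpha)$, and $\Pi$ removes constants. Whether or not $h_i\ge H$, the $i$th term thus contributes at most a multiple of

$$h_*^{\alpha(i-2)}h_i^\alpha\min(h_i,H)^\alpha\lesssim H^\gamma\{h_*^{i-2}(h_i/h_2)^2\}^\alpha\asymp H^\gamma\{\kappa^{2/(i-1)}/n\}^{\alpha(i-2)/d}.$$

Here we used (7) and $h_2\lesssim\min(\ell,h_i)$. The last factor equals one for $i=2$. It is bounded for $i\ge3$, since $A_2\le2N$ gives $\kappa\lesssim n$. ∎

### A.2. *Proof of the Upper Bounds*

Assumption 2 gives $\lambda<\bar\alpha/2$, and $N>A_1/2$. Hence $H^{\bar\alpha}/b\to0$ and $\tau/b\to0$. Condition on a first part for which $\sup|\widetilde X-X|=o(b)$. This event has probability tending to one. The $\phi_j$ are then bounded and supported on a union $\Omega$ of cubes on which $|X|\le3b$. The volume of $\Omega$ is $O(b)$.

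*Bias.* On a cube $Q\subset\Omega$, let $\pi$ be the Taylor polynomial of $X$ of degree $\lfloor\alpha\rfloor$ at the center. Then $|X-\pi|\lesssim H^\alpha$ and $|\pi-x_Q|\lesssim H^{\bar\alpha}$. Since $\Pi\pi^l=0$ for $l\le k$,

$$\Pi X^l=lx_Q^{l-1}\Pi X+O(b^{l-2}H^{\bar\alpha+\alpha}),\qquad|\Pi X|\lesssim H^\alpha. \tag{8}$$

Put $\beta_l=f^{(l)}(0)/l!$ and $\rho(x)=f(x)-\sum_{l=0}^k\beta_lx^l$. In the polynomial model $\rho=0$. Otherwise $|\rho(X)-\rho(\pi)|\lesssim b^{r-1}H^\alpha\asymp H^\gamma$. Expanding $\rho$ about $x_Q$ shows that $\rho(\pi)$ is within $O(H^{\bar\alpha r})=O(H^\gamma)$ of a polynomial that $\Pi$ removes. The same is true of $G$. With Lemma 1, we obtain on $\Omega$

$$\Big|\Pi\Big(m-\sum_{l=1}^k\beta_lq_l\Big)\Big|\lesssim H^\gamma,\qquad|\Pi q_l|+|\Pi m|\lesssim H^\alpha. \tag{9}$$

*Variance.* Let $\nu$ be $\widehat Y$ or one of the $\nu_l$, with mean density $q$. The restriction of $\Pi$ to $\Omega$ has rank $O(bH^{-d})$, so $E\int Z_j^2\lesssim b\{H^{2\alpha}+(nH^d)^{-1}\}$. Also $\int Z_jq=\int\phi_j\Pi q\,d\widehat X$, which has variance $O(bH^{2\alpha}/n)$ by (9). Conditioning on $Z_j$ gives

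$$\operatorname{var}\Big(\int Z_j\,d\nu\Big)\lesssim\frac{\kappa bH^{2\alpha}}n\max\Big(1,\frac1{nH^{A_1}}\Big)\lesssim(bH^{\gamma+\alpha})^2. \tag{10}$$

The last inequality says that (6) is bounded, with its third factor omitted if $k=1$. This follows from (3) on multiplying out the maxima. Since $EZ_j=\phi_j\Pi X$, (9) and (10) give

$$\int Z_j\Big(d\widehat Y-\sum_{l=1}^k\beta_l\,d\nu_l\Big)=O_p(bH^{\gamma+\alpha}). \tag{11}$$

*Invertibility.* Let $B_{jl}=(b^lH^{2\alpha})^{-1}\int Z_j\,d\nu_l$. We have $H^{\gamma-\alpha}b^{1-l}\to0$ for $l\le k$. Lemma 1, (8) and (10) therefore give

$$B=\frac1{bH^{2\alpha}}\sum_QK(x_Q/b)\Big\{\int_Q(\Pi X)^2\Big\}v(x_Q/b)v(x_Q/b)^{\mathrm T}\operatorname{diag}(1,\dots,k)+o_p(1).$$

The functions $(X-\pi)/H^\alpha$, rescaled to the unit cube, lie in a fixed compact subset of $L^2$. As $D\to\infty$, the ranges of the rescaled projections increase to a dense subspace of the orthogonal complement of the polynomials. The projections thus converge strongly, and hence uniformly on that compact set.

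It follows that $\int_Q(\Pi X)^2\ge e_Q^2-c_DH^{2\alpha+d}$, where $c_D\to0$. By (2), for a sufficiently large constant $D$ the norm of $B^{-1}$ is bounded with probability tending to one. By (5) and (11), the product of $B$ and the vector with entries $b^{l-1}(\widehat\beta_l-\beta_l)$ is $O_p(H^{\gamma-\alpha})$. This proves the upper bounds in Theorem 1.

For Theorem 2(b), the moments of $U_i$ determine polynomials $P_l$ with $EP_l(x+U_i)=x^l$. Define $\nu_l$ as $\widehat X$ with $P_l(W_i)$ in place of $W_i$. It has mean density $X^l$ and variance factor one, so the proof applies with $N=N_1$. For Theorem 2(a) in the polynomial model, take $\widetilde X=X$, $Z_j=\phi_j\Pi X$ and $\nu_l=X^l\,ds$. The variance in (10) is then $O(H^{2\alpha}/n)$, so $N=A_0$ suffices. ∎

### A.3. *Surfaces for the Lower Bounds*

Now let $H\asymp n^{-1/N}$, where $N$ is the denominator in the bound to be proved. Define $b$ and $\ell$ from $H$ as before, and put

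$$a=\eta H^\alpha,\qquad\delta=cH^{\gamma-\alpha}.$$

Small constants $\eta_0$, $\eta_1$, $\eta$ and $c$ will be chosen in that order. It suffices to find two priors on the model whose values of $\beta_1$ differ by at least $\delta$ and whose data laws are within total variation distance $1/3$.

Take a compactly supported orthonormal wavelet with $\lceil\gamma\rceil+1$ bounded derivatives and vanishing moments up to degree $k\lceil\gamma\rceil$ (Daubechies, 1992). Let $\psi$ be a dyadic dilate and translate of it that is supported inside the open unit cube. For a dyadic cube $Q$ of side $h_Q$, let $\psi_Q$ be the copy of $\psi$ on $Q$, with the same supremum. The $\psi_Q$ are mutually orthogonal.

Put $t=s_1-1/2$, where $s_1$ is the first coordinate of the location. We use only cubes on which $h_Q^{\bar\alpha}\le|t|$, and we call $\eta_0h_Q^\alpha\psi_Q$ the *term* of $Q$. Any signed sum of distinct terms is bounded by $C\eta_0|t|$. It also has Hölder norm of order $\alpha$ at most $C\eta_0$, because $\alpha$ is not an integer.

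A term is *fine* if $h_Q\le H_1$ and *coarse* otherwise. Here $H_1/H\le1/8$ is a dyadic constant so small that signed sums of fine terms are bounded by $\eta a$. The *inner region* is $\{|t|\le b\}$, which is the whole domain in the polynomial model. Define:

- $X_c$, the sum of $t$ and all coarse terms;
- $X_0$, the sum of $X_c$ and the fine terms in $\{|t|\ge8b\}$;
- $R$, the sum of the fine terms in the inner region.

A *core* of a dyadic cell is a dyadic subcube of one eighth its side that does not touch its boundary.

LEMMA 2. *Let $X=X_0+R'+X'$. Suppose that $R'$ is a signed sum of all the terms of $R$, or of those lying in one core of each inner cell of a dyadic grid whose side is at least $H$ and is $o(\tau)$. Suppose that $X'=0$, or that $\alpha<1$, $\sup|X'|=o(\tau)$ and $\|X'\|_\alpha\le\eta_1$. Then $X$ satisfies Assumptions 2 and 3 for large $L$ and $n$.*

*Proof.* The bounds in Assumption 2 hold by construction. The volume bound follows from $|X-t|\le C\eta_0|t|+o(\tau)$.

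If the term of $Q$ occurs in $X$, then orthogonality and the vanishing moments give

$$\Big|\int(X-\pi)\psi_Q\Big|\ge\tfrac12\eta_0h_Q^\alpha\int\psi_Q^2$$

for every polynomial $\pi$ of the permitted degree, provided $\eta_1$ is small. Thus $e_Q^2\gtrsim h_Q^{2\alpha+d}$.

Consider (2) at a bandwidth $b'$ and a permitted side $h$. Use the slab $b'/40\le t\le b'/20$ if $b'\le16b$, and the slab $b'/2\le t\le3b'/4$ otherwise. The chosen slab avoids $\{b<|t|<8b\}$. Cut it into $2k$ equal slabs and keep every second one. In each of these $k$ slabs, the cubes of side $h$ whose terms occur in $X$ fill a fixed positive fraction of the volume.

For small $\eta_0$, the corresponding values $x_Q/b'$ lie in $k$ uniformly separated subintervals of $[0,1]$. By Lagrange interpolation, a polynomial of degree below $k$ with unit coefficient norm is bounded away from zero throughout at least one of them. This gives (2). ∎

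Let $F(x)=bg(x/b)$, where $g$ is smooth, $g(x)=x$ on $[-2,2]$, and $g=0$ outside $[-3,3]$. In the polynomial model, $F$ is the identity on the range of $X$. If $T$ is supported in the inner region and $\sup|T|=o(b)$, then

$$F(X_0+T)=F(X_c)+T. \tag{12}$$

Indeed, $F$ acts as the identity on the inner region, $X_0=X_c$ where $b<|t|<8b$, and both sides vanish elsewhere.

In the nonparametric model, $\|\delta F\|_r\lesssim\delta b^{1-r}\lesssim c$. In both models,

$$\|\delta F(X_c)\|_\gamma\lesssim c. \tag{13}$$

To see this, sum over levels to get $\|X_c\|_\gamma\lesssim H^{\alpha-\gamma}$ and $\|X_c\|_1\lesssim H^{\bar\alpha-1}$. The first bound proves (13) if $\gamma\le1$ or $F$ is linear. Otherwise use the composition inequality for $\gamma\ge1$ (Hörmander, 1976, Appendix A):

$$\|F\circ X_c\|_\gamma\lesssim\|F\|_\gamma\|X_c\|_1^\gamma+\|F\|_1\|X_c\|_\gamma+\sup|F|.$$

After multiplication by $\delta$, the first term is of order $c(H^\alpha/b)^{\gamma-1}$ if $\alpha<1$, and $cb^{r-\gamma}$ if $\alpha>1$. Both are $O(c)$.

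### A.4. *Comparing Mixtures*

Given the means $X$ and $m$ at a site, with $|X|\le1$ and $|m|\le2$, we shall use the law

$$\Pr(W=8u_1,\ Y=8u_2\mid S)=\tfrac14(1+u_1X/8+u_2m/8),\qquad u_1,u_2\in\{-1,1\}. \tag{14}$$

It has the required means, is affine in them, and satisfies Assumption 1 for large $L$.

Let $(T,G')$ be random functions supported in the inner region, with $ET=0$ and $\sup|T|=o(b)$. Define two *mirror priors* by

$$X=X_0\pm T,\qquad f(x)=x^2\mp2\delta F(x),\qquad G=\pm2\delta F(X_c)+G'. \tag{15}$$

Their slopes differ by $4\delta$. By (12),

$$m=X_0^2\pm2X_0T+M,\qquad M=T^2-2\delta T+G'.$$

For points $s^1,\dots,s^l$, let $\mu_l$ be the maximum of $|E\prod_i\theta_i(s^i)|$ over all choices $\theta_i\in\{T,M-EM\}$ in which $T$ occurs an odd number of times.

LEMMA 3. *Suppose that the restrictions of $(T,G')$ to the inner dyadic cells $Q$ of side $h$ are independent. Suppose also that $|T|+|M|\lesssim h^\alpha$ and $nh^{d+2\alpha}\lesssim1$, where $h$ is of the order of a negative power of $n$. Under (14), the squared total variation distance between the two mixtures is at most*

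$$o(1)+C\sum_Q\sum_{l\ge2}\frac{(Cn)^l}{l!}\int_{Q^l}\mu_l^2. \tag{16}$$

*Proof.* Condition on the locations. With probability tending to one, every cell contains $O(nh^d+\log n)$ of them. Take as reference the product of the laws (14) with means $X_0$ and $X_0^2+EM$. Within a cell, the mixtures have densities

$$\mathcal L_\pm=E\prod_i\{1\pm z_{i1}T(S_i)+z_{i2}(M-EM)(S_i)\},$$

where the expectation is over the prior. Under the reference law, the vectors $z_i$ are bounded, centered and independent.

Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$\mathcal L_\pm\ge\exp\{-C(nh^d+\log n)h^{2\alpha}\}\gtrsim1.$$

The squared Hellinger distance in the cell is therefore at most a multiple of the reference mean of $(\mathcal L_+-\mathcal L_-)^2$. Expand the products. Terms indexed by different subsets of sites are orthogonal, and terms with an even number of factors $T$ cancel. A subset of size $l$ contributes at most $C^l\mu_l^2$, and $\mu_1=0$.

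Squared Hellinger distance is subadditive over independent cells and bounds squared total variation. Averaging over the locations, with $p\le L$, gives (16). ∎

### A.5. *Proof of the Lower Bounds*

There is one case for each expression in (3), and the last case has two parts. We use $b\delta^2H^{2\alpha}\asymp c^2H^{A_0}$ throughout.

**Case 1: $N=A_0$.** Take $X=X_0+R$ and independent standard normal errors. Compare $f=0$, $G=0$ with $f=\delta F$, $G=-\delta F(X_c)$. By (12) the outcome means differ by $\delta R$. The Kullback–Leibler divergence is $O(nb\delta^2H^{2\alpha})=O(c^2)$. The surface is the same under both hypotheses, so this also proves the lower bound in Theorem 2(a).

**Case 2: $N=(A_0+A_1)/2$.** Here $A_1\ge N$, so $nH^{d+2\alpha}\lesssim1$. Let $T=\xi R$, where $\xi$ is an independent random sign on each inner cell of side $H$, and let $G'=0$. Then $M-EM=-2\delta T$. A nonzero moment with an odd number of factors $T$ must contain a factor $M-EM$, so $\mu_l\le2\delta a^l$. The sum in (16) is at most a multiple of

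$$bH^{-d}\delta^2(nH^{d+2\alpha})^2\asymp c^2n^2H^{A_0+A_1}\asymp c^2.$$

For $k=1$, omit $x^2$ from (15). Then $m=-2\delta T$ under both priors, and Lemma 3 and this calculation apply with $M=-2\delta T$.

For Theorem 2(b), take independent standard normal errors and $X=X_0+\xi R$. Compare the two pairs $(f,G)$ of Case 1. Condition on the locations. In a given cell, let $J=\sum_iR(S_i)^2$, and let $\bar\xi$ be the posterior mean of $\xi$ given the $W_i$. Up to sign, $\bar\xi$ has the law of $\tanh(J+J^{1/2}Z)$ with $Z$ standard normal. Hence $E\bar\xi^2\le\min(1,J+J^2)\le2J$.

Given the $W_i$, the likelihood ratio of the outcomes has null second moment $\cosh(\delta^2J)+\bar\xi^2\sinh(\delta^2J)$. Its logarithm bounds the conditional Kullback–Leibler divergence and is at most $\delta^4J^2/2+\bar\xi^2\delta^2J$. If $A_0+A_1\ge2d$, then $nH^d\gtrsim1$, so $EJ^2\lesssim(nH^{d+2\alpha})^2$. The total divergence is again $O(c^2)$.

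In the remaining cases $A_2\ge N\ge2\gamma$. This implies $\alpha\le d/4$, hence $\alpha<1$. It also implies $n\ell^d\lesssim1$, hence $\ell^\alpha=o(\tau)$. For each vertex $j$ of the grid of side $\ell$, take a function $\chi_j$ supported on the adjacent cells, with Lipschitz constant $O(1/\ell)$, such that $\sum_j\chi_j^2=1$. All random signs below are independent and symmetric.

**Case 3: $N=(A_0+A_2)/2$.** Here $A_2\ge A_1>d$, so $\gamma>2\alpha$. Thus $\delta/a\le c/\eta$ and $\delta a\lesssim c\ell^{2\alpha}$. Let $w$ be a smooth function of $t/b$ that equals one on the inner region and vanishes for $|t|\ge2b$. Put $X_1=X_0+R$ and, with random signs $\omega_j$,

$$\zeta=\{2\delta(a+R)\}^{1/2}w\sum_j\omega_j\chi_j .$$

The null hypothesis is

$$X=X_1,\qquad f=x^2+2\delta F,\qquad G=-2\delta F(X_c)+2\delta aw^2.$$

The alternative is $X=X_1+\zeta$, $f=x^2$, $G=0$. We have $|\zeta|\lesssim\ell^\alpha$, $\|\zeta\|_\alpha\lesssim(c/\eta)^{1/2}$ and $\|\delta aw^2\|_\gamma\lesssim c$. By Lemma 2 and (13), both hypotheses belong to the model.

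By (12), the null outcome mean is $X_1^2+E\zeta^2=E(X_1+\zeta)^2$. Under (14), the likelihood ratio of one observation is therefore $1+y_\omega$, where $E_\omega y_\omega=0$ and $|y_\omega|\lesssim(\delta a)^{1/2}$. With $\omega'$ an independent copy of $\omega$, the chi-square divergence is at most

$$E_{\omega,\omega'}\exp\{nE_{\rm null}(y_\omega y_{\omega'})\}-1.$$

The inner expectation is a sum over $O(b\ell^{-d})$ cells of centered variables, each bounded by $C\delta a\ell^d$. The cells fall into $2^d$ classes, within each of which these variables are independent. Hölder's inequality and Hoeffding's lemma bound the divergence by $\exp(Cn^2b\ell^d\delta^2a^2)-1$. The exponent is $O(c^2n^2H^{A_0+A_2})=O(c^2)$.

**Case 4: $N=(A_0+A_1+A_2)/3$.** Now $A_1\ge N$ as well, so $nH^{d+2\alpha}\lesssim1$ and $H^\alpha=o(\tau)$. We construct mirror priors with $\mu_2=0$, so that the data at any two sites have exactly the same law under both mixtures.

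*Part (i): $\gamma<2\alpha$.* Here $\delta\asymp c\ell^\alpha$ and $\ell/H\to\infty$. Make the following construction independently in each inner cell of side $\ell$.

Let $w$ be a rescaled smooth function supported inside the cell, equal to $1$ on one core and to $-1$ on another. Draw a sign $\sigma$. Let $V$ be the sum, with independent random signs, of the terms of $R$ in the one of these two cores on which $\sigma w=1$. Put

$$T=\delta\sigma w+V,\qquad G'=2\delta^2\sigma w-\delta^2w^2-E(V^2\mid\sigma).$$

We have $\|\delta\sigma w\|_\alpha\lesssim c$, so Lemma 2 applies. The function $E(V^2\mid\sigma)$ is a sum of functions $\eta_0^2h_Q^{2\alpha}\psi_Q^2$. Since $\gamma<2\alpha$, summing over levels gives $\|G'\|_\gamma\lesssim\ell^{2\alpha-\gamma}\to0$.

Because $\sigma wV=V$, we obtain $M=V^2-E(V^2\mid\sigma)$. Given $\sigma$, the pair $(V,M)$ is centered, is independent across cells of side $H$, and has the same law as $(-V,M)$.

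Expand a moment with an odd number of factors $T$. A nonzero term has an even number of factors $V$, and hence an odd number of factors $\delta\sigma w$. It cannot consist of the latter alone, since $E\sigma=0$. It must therefore contain two factors of type $V$ or $M$ at points in the same cell of side $H$.

Thus $\mu_2=0$. For $l\ge3$, we have $\mu_l\le C^l\delta H^{2\alpha}$, and $\mu_l=0$ unless two of the points share a cell of side $H$. Apply Lemma 3 with $h=\ell$. As $n\ell^d\lesssim1$, the sum in (16) is at most a multiple of

$$n^3b\,\ell^dH^d\delta^2H^{4\alpha}\asymp c^2n^3H^{A_0+A_1+A_2}\asymp c^2. \tag{17}$$

*Part (ii): $\gamma\ge2\alpha$.* Here $\ell\lesssim H$, $\delta/a\le c/\eta\le1$ and $\delta a\lesssim c\ell^{2\alpha}$. Make the following construction independently in each inner cell of side $H$.

Let $R_1$ be the sum of the terms of $R$ in a fixed core. Let $w$ and $\bar w$ be rescaled smooth functions supported inside the cell, with $w=1$ on the core and $\bar w=1$ on the support of $w$. With random signs $\xi_1$ and $\xi_2$, put

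$$V=\xi_1R_1+\xi_2(a^2-R_1^2)^{1/2},\qquad\Gamma(s,s')=E\{V(s)V(s')\}.$$

Then $V$ has a symmetric law and $\Gamma(s,s)=a^2$. Take independent copies $V_j$ of $V$ and further signs $\sigma$, $\omega_j$, $\omega_j'$. Let $\iota=(1+\sigma)/2$ and $u=3\delta\bar w-2aw^2$. Define

$$\zeta=(\delta/a)^{1/2}w\sum_j\chi_j\{\omega_j(a+V)+\iota\,\omega_j'(a+V_j)\},$$

$$T_0=w^2V+\sigma u,\qquad T=T_0+\zeta,\qquad G'=2\delta\sigma u-(1+2\iota)\delta aw^2.$$

Since $|R_1|\le\eta a$, the function $(a^2-R_1^2)^{1/2}$ has Hölder constant $O(\eta)$. Hence $\|T-\xi_1R_1\|_\alpha\le C\{\eta+(c/\eta)^{1/2}\}$, with $C$ free of $\eta$ and $c$. Also $|T|\lesssim a=o(\tau)$ and $\|G'\|_\gamma\lesssim\delta aH^{-\gamma}\lesssim c$. By Lemma 2 and (13), both mirror priors belong to the model.

Given $(V,\sigma)$, the field $\zeta$ has a symmetric law, with covariance

$$\Sigma(s,s')=\varrho(s,s')\big[\{a+V(s)\}\{a+V(s')\}+\iota\{a^2+\Gamma(s,s')\}\big],$$

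where $\varrho(s,s')=(\delta/a)w(s)w(s')\sum_j\chi_j(s)\chi_j(s')$. The variance $\Sigma(s,s)$ contains the term $2\delta w^2V$, which cancels the change of slope. Substitution gives

$$M_0=E(M\mid V,\sigma)=T_0^2+(\delta/a)w^2V^2.$$

Under $(V,\sigma)\mapsto(-V,-\sigma)$, the function $T_0$ is odd and $M_0$ is even. It follows that

$$E\{T(s)M(s')\}=2E[\{T_0(s')-\delta\}\Sigma(s,s')].$$

Write $\Theta=\varrho(s,s')\{a^2+\Gamma(s,s')\}$. Direct calculation gives

$$E\Sigma=3\Theta/2,\qquad E(\sigma\Sigma)=\Theta/2,\qquad E\{V(s')\Sigma\}=a\Theta,$$

where the last identity uses $\Gamma(s',s')=a^2$. Therefore

$$E\{T(s)M(s')\}=\Theta\,\{2aw^2(s')+u(s')-3\delta\}=0,$$

because $\bar w(s')=1$ whenever $\Theta\ne0$. This proves that $\mu_2=0$.

For higher moments, write $T=T_0+\zeta$ and $M=M_0+\zeta'$. Both $\zeta$ and $\zeta'$ are $O\{(\delta a)^{1/2}\}$. Given $(V,\sigma)$, their values at $s$ are centered and depend only on the variables indexed by vertices adjacent to $s$.

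Expand a moment with an odd number of factors $T$. The term free of $\zeta$ and $\zeta'$ vanishes by parity. Any other term vanishes unless it contains two such factors at points within distance $C\ell$. Thus $\mu_l\le C^l\delta a^{l-1}$, and $\mu_l=0$ unless two of the points are that close. Apply Lemma 3 with $h=H$. The sum in (16) is at most a multiple of

$$n^2b\,\ell^d\delta^2a^2\sum_{l\ge3}\frac{l^2}{l!}(CnH^da^2)^{l-2}\lesssim n^3b\,\ell^dH^d\delta^2a^4,$$

which is $O(c^2)$ by (17).

In every case, a small $c$ makes the total variation distance at most $1/3$ for large $n$. This completes the proofs of Theorems 1 and 2. ∎

### A.6. *Proof of Corollary 1*

By (3), $N_1=A_0$ exactly when $A_1\le A_0$, and $N_2=A_0$ exactly when $A_2\le A_0$ as well. In the polynomial model, the first condition is $\gamma\ge\alpha+d/2$. If it holds and $\alpha<d/4$, then $\gamma>2\alpha$ and $A_2=d\gamma/(2\alpha)>A_0$.

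If $\alpha\ge d/4$, then in either model $A_2\le2\gamma\le A_0$, so $N_2=N_1$. Moreover $A_0+A_1>4\alpha+d\ge2d$. The claims now follow from Theorems 1 and 2. ∎

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business and Economic Statistics* **13**, 225–235.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics* **23**, 11–29.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

Dupont, E., Wood, S. N., and Augustin, N. H. (2022). Spatial+: A novel approach to spatial confounding. *Biometrics* **78**, 1279–1290.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* **21**, 1900–1925.

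Gilbert, B., Ogburn, E. L., and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* **112**. arXiv:2308.12181.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics* **38**, 1122–1170.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis* **62**, 1–52.

Huang, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Huque, M. H., Bondell, H. D., Carroll, R. J., and Ryan, L. M. (2016). Spatial regression with covariate measurement error: A semiparametric approach. *Biometrics* **72**, 678–686.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* **52**, 793–816.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* **24**, 485–507.

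Mammen, E., Rothe, C., and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* **40**, 1132–1170.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science* **25**, 107–125.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Schennach, S. M. and Starck, V. (2025). Using spatial modeling to address covariate measurement error. arXiv:2511.03306.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, 1040–1053.

Tchetgen, E., Li, L., Robins, J., and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statistics and Probability Letters* **78**, 3307–3311.

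Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
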